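# How Much Can a Private Mempool Gain by Hiding Size? A Cube-Root Law for Sandwich Attacks on Fee-Free Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A private mempool can conceal the size of a swap, but a sandwich attacker can still guess. By what factor can concealment reduce the attacker's best expected gross profit? We determine the largest such factor, over all priors and all fee-free concentrated-liquidity pools, when the swap's direction and its slippage tolerance $\tau\le 1/8$ are public. The answer depends on the ratio $\kappa$ of the pool's deepest liquidity to its thinnest. With the size fully hidden, the largest factor is $\Theta(\tau^{-1}\ln(1+\tau\kappa^{1/3}))$, and a pool with two liquidity levels attains this order. When $\kappa\to\infty$ and $\tau\kappa^{1/3}\to0$, it is $(C_*+o(1))\kappa^{1/3}$ for an explicit constant $C_*\approx2.17$. We also determine it up to absolute constants when an interval containing the size leaks. On a constant-product pool the factor is always below $1+\ln2$, and this constant is sharp. If orders on such a pool are at most $6\%$ of the input reserve, an attacker who never sees the size keeps over $97\%$ of the informed profit.

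> *"Counsel in the heart of man is like deep water; but a man of understanding will draw it out."*
> — Proverbs 20:5 (King James Version)

## 1 Introduction

A victim submits a swap of size $q$, and an attacker must choose a front-run without seeing $q$. How much of the profit available to an informed attacker is lost? We answer this question for fee-free automated market makers whose liquidity varies with the price, as in Uniswap v3 [1].

Lin, Li, and Lai [9] study hidden sizes on a constant-product pool. Their attacker learns an interval $[\ell,u]$ containing $q$ and must keep the victim's swap executable throughout it. They find the exact threshold on $\ell$ above which a sandwich pays at every consistent size. They also observe that attacks profitable in expectation can survive perfect hiding, and they leave swaps that cross a change in liquidity outside their theorems. Their results therefore do not say how much protection hiding provides, or whether another pool would provide more.

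We keep their information structure, with public direction and slippage tolerance $\tau$, and allow every front-run. If the front-run is too large, the victim's swap reverts and the attacker unwinds with zero gross profit. The *hiding factor* of a pool and an interval is the largest ratio, over all beliefs on the interval, of the informed attacker's expected profit to the uninformed attacker's best expected profit. The *contrast* of a pool is the ratio of its largest liquidity to its smallest. A constant-product pool has contrast $1$.

Our first result determines the best hiding factor at every contrast.

**Theorem A (Optimal hiding factor).** *Let $\tau\le1/8$, $\kappa\ge1$, and $\delta\in(0,1]$. Over fee-free pools of contrast at most $\kappa$ and leaked intervals with $1-\ell/u=\delta$, the supremum of the hiding factor is*
$$
\Theta\Bigl(1+\frac1\tau\min\Bigl\{\ln\frac u\ell,\ \ln\bigl(1+\tau(\delta\kappa)^{1/3}\bigr)\Bigr\}\Bigr),
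$$
*with absolute constants. A pool with two liquidity levels attains this order.*

Theorem A is Theorem 4.1. The case $\delta=1$ means that no positive lower bound leaks. One half of the theorem is a lower bound on the attacker's profit that holds for every pool and every prior. The other half is a construction, in which deep liquidity ends just above the current price. A good sandwich must push the victim slightly past that edge, and the front-run that does so depends on $q$.

Our second result gives the exact constant at both extremes of contrast.

**Theorem B (Sharp constants).** *Let the pool be fee-free, let $\tau\le1/8$, and suppose no positive lower bound on the size leaks.*

1. *On a constant-product pool the hiding factor is less than $1+\ln2$, and no smaller constant works for all tolerances and size ranges.*
2. *As $\kappa\to\infty$ with $\tau\kappa^{1/3}\to0$, the supremum of the hiding factor over pools of contrast at most $\kappa$ is $(C_*+o(1))\kappa^{1/3}$, where*
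$$
C_*=\max_{\beta>0}\ (18\beta)^{1/3}\int_0^1e^{-\beta(t^2-t^3/3)}\,dt .\tag{1}
$$

Theorem B collects Theorems 4.2 and 4.3. Numerically, $C_*\approx2.17$. On the pool of [9], no way of hiding the size removes more than $41\%$ of expected gross profit. For the size range plotted in that paper, $q\le0.06X$, none removes more than $3\%$. A pool of contrast $1000$ with $\tau=1\%$ has a prior under which hiding divides the profit by more than $9$ (Example 6.2). The upper bounds on the factor also give a floor on the revenue of the execution auction after any signal (Corollary 4.4).

## 2 Related Work

The closest work is that of Lin, Li, and Lai [9], from which we take interval leakage and the execution auction. They also describe the front-runs that fail with bounded probability on a constant-product pool. They do not bound the ratio of informed to uninformed expected profit. Our results bound this ratio for their pool and for swaps that cross ticks.

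A second line studies sandwiches against an order of known size. Zhou et al. [12] and Heimbach and Wattenhofer [6] treat constant-product pools. Kulkarni, Diamandis, and Chitra [8] treat general pricing curves under two-sided curvature bounds, and the profit identity (2) below is theirs. Gogol, Schneider, Gorzny, and Tessone [4] observe that an attacker on a concentrated-liquidity pool benefits from pushing the victim into a thinner tick. Their attacker's uncertainty concerns inclusion and ordering. Our construction uses the same geometry, and measures how hard the push is to aim when the size is unknown.

Work on private order flow supplies the motivation. Rondelet and Kilbourn [11] argue for an economic evaluation of mempool privacy. Heimbach, Solmaz, Öz, and Ferreira Torres [5] measure sandwiches against protected order flow and report that attackers often place their legs without seeing the victim. Kavousi et al. [7] combine encryption with random ordering. In a model of perpetual-funding manipulation, Marsh [10] treats the share of targeting ability that survives encryption as a parameter. We derive the analogous quantity for sandwiches from the liquidity profile.

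Our method comes from competitive analysis. The certificates in Lemma 5.1 are weak minimax duality, as used by Yao [13]. The measures in the constant-product case are the standard ones for pricing against an unknown value [3], and related logarithmic bounds arise in online search [2]. The cube-root law needs the regularity estimates of Lemma 5.2, which hold for every liquidity profile.

## 3 Preliminaries and Model

### 3.1 Concentrated-Liquidity Pools and Sandwich Bundles

The victim buys token $Y$ with token $X$. Let $s$ be the square root of the price of $Y$. A pool is a measurable liquidity profile $L(s)$, and raising $s$ by $ds$ takes in $L\,ds$ units of $X$ and pays out $Ls^{-2}ds$ units of $Y$ [1]. There are no fees. The pool has *contrast at most $\kappa$* if $0<\inf L$ and $\sup L\le\kappa\inf L$. By rescaling the two tokens we assume that $s=1$ initially and that $1\le L\le\kappa$.

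Write $s(x)$ for the square-root price after a net input of $x\ge0$. Then $s$ is Lipschitz, with
$$
s(0)=1,\qquad 1/\kappa\le s'\le1\quad\text{almost everywhere}.
$$
Put $g=s^{-2}$. The honest output, the output after a front-run $a\ge0$, and the resulting slippage are
$$
h(q)=\int_0^qg,\qquad v(a,q)=h(a+q)-h(a),\qquad \lambda(a,q)=1-\frac{v(a,q)}{h(q)} .
$$
For fixed $q>0$, the slippage is continuous and strictly increasing in $a$, from $0$ toward $1$. The swap executes if and only if $\lambda(a,q)\le\tau$. Throughout, $0<\tau\le1/8$.

If the swap executes and the attacker sells back its $h(a)$ units, the pool's net outflow of $Y$ is $v(a,q)$. The attacker's gross profit in token $X$ is therefore
$$
\pi(a,q)=q-h^{-1}\bigl((1-\lambda(a,q))h(q)\bigr).\tag{2}
$$
If the swap reverts, the unwind returns exactly $a$. So the gross payoff, and its maximum for a known size, are
$$
P(a,q)=\pi(a,q)\,\mathbf 1\{\lambda(a,q)\le\tau\},\qquad W(q)=q-h^{-1}\bigl((1-\tau)h(q)\bigr).
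$$

### 3.2 Leakage and the Hiding Factor

A public signal leaves traders with a posterior $\mu$ on an interval $I$. Either $I=[\ell,u]$ with $0<\ell<u$, or $I=(0,u]$ and we set $\ell=0$. The *relative width* of $I$ is $\delta=1-\ell/u$. We write $\Delta=\ln(u/\ell)\in(0,\infty]$.

**Definition 3.1 (Hiding factor).** Let $V(\mu)=\sup_{a\ge0}\mathbb E_\mu P(a,q)$. The hiding factor of a pool on $I$ is
$$
\Gamma=\sup_\mu\frac{\mathbb E_\mu W(q)}{V(\mu)}\ge1,
$$
where $\mu$ ranges over probability measures on $I$. Let $\Gamma^*(\kappa,\tau,\delta)$ be the supremum of $\Gamma$ over pools of contrast at most $\kappa$ and intervals of relative width $\delta$.

### 3.3 Execution-Rights Auction

We use the auction of [9] with no restriction on front-runs. After the signal, each of at least two symmetric risk-neutral traders either abstains or submits a front-run $a$ and a payment $b\ge0$. The highest payment wins, with deterministic tie-breaking. The winner gets $P(a,q)-b-c$, where the execution cost $c\ge0$ is paid whether or not the victim's swap executes. All other traders get $0$. Equilibria are in pure strategies.

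## 4 Main Results

All results refer to the fee-free model of Section 3, with $\tau\le1/8$.

**Theorem 4.1 (Optimal hiding factor).** *For $\kappa\ge1$ and $\delta\in(0,1]$, let*
$$
N=\frac1\tau\min\Bigl\{\Delta,\ \ln\bigl(1+\tau(\delta\kappa)^{1/3}\bigr)\Bigr\}.
$$
*Then*
$$
\max\{1,N/72\}\le\Gamma^*(\kappa,\tau,\delta)\le226\,(1+N).
$$
*The lower bound holds for a pool with at most two liquidity levels.*

**Theorem 4.2 (Sharp cube-root law).** *As $\kappa\to\infty$,*
$$
\Gamma^*(\kappa,\tau,\delta)\le(C_*+o(1))\,\kappa^{1/3}
$$
*uniformly in $\tau$ and $\delta$. If also $\tau\kappa^{1/3}\to0$, then $\Gamma^*(\kappa,\tau,1)=(C_*+o(1))\kappa^{1/3}$, and pools with two liquidity levels attain this asymptotic value.*

In this regime, then, more elaborate liquidity profiles cannot improve even the leading constant.

**Theorem 4.3 (Constant product).** *For a constant-product pool with input reserve $X$ and $I=(0,u]$,*
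$$
\frac{1-\tau}{1+\tau u/X}\Bigl(1+\ln\frac{2X+2u}{2X+u}\Bigr)\le\Gamma\le1+\ln\frac{2X+2u}{2X+u}.
$$
*In particular, the supremum of $\Gamma$ over $u$ and $\tau$ is $1+\ln2$.*

**Corollary 4.4 (Auction revenue after any signal).** *Suppose the pool has contrast at most $\kappa$ and a signal leaves a posterior $\mu$ on an interval of relative width $\delta$. Write $\Gamma^*=\Gamma^*(\kappa,\tau,\delta)$. Every equilibrium after that signal pays the auctioneer at least*
$$
\frac{\mathbb E_\mu W(q)}{\Gamma^*}-c\ \ge\ \frac{\tau\,\mathbb E_\mu q}{\Gamma^*}-c,
$$
*and places a front-run if the left side is positive. Conversely, for every $0<G<\Gamma^*$ there are such a pool, a posterior, and a cost $c>0$ with $\mathbb E_\mu W>Gc$ for which no equilibrium places a front-run.*

## 5 Proof Overview

Upper bounds on $\Gamma$ come from randomized attacks and lower bounds from priors. The proofs are in Appendix A.

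We measure trades in the coordinate
$$
z(x)=\int_0^x\frac{dt}{s(t)} .
$$
This is an increasing concave bijection of $[0,\infty)$, hence subadditive. Write $\alpha=z(a)$ for the front-run, $\zeta=z(q)$ for the victim's *type*, and $\Lambda(\alpha,\zeta)=\lambda(a,q)$. Let $\alpha^*=\alpha^*(\zeta)$ solve $\Lambda(\alpha^*,\zeta)=\tau$. It is continuous in $\zeta$. A measure $\nu$ on front-runs *covers* $\zeta$ if
$$
\int_{[0,\alpha^*]}\Lambda(\alpha,\zeta)\,\nu(d\alpha)\ge\tau .
$$
We write $|\nu|$ for total mass. A sum of measures covers every type that one of them covers.

**Lemma 5.1 (Certificates).**

(a) *If $\nu$ covers the type of every size in $I$, then $\Gamma\le|\nu|$.*

(b) *If $\rho$ is a nonzero finite measure on a compact subset of $I$ and $\int P(a,q)W(q)^{-1}\rho(dq)\le M$ for all $a$, then $\Gamma\ge|\rho|/M$.*

The next lemma says that slippage cannot start too slowly or reach the guard too abruptly. Only its first part involves $\kappa$.

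**Lemma 5.2 (Regularity of slippage).** *In every pool of contrast at most $\kappa$:*

(a) $-\ln(1-\Lambda)\ge\alpha\max\{1/\kappa,\ 2/(\kappa+2\zeta)\}$.

(b) *$\partial_\alpha\Lambda\le2$ everywhere, and $\partial_\alpha\Lambda\le1/\alpha$ when $0<\alpha\le\zeta$.*

(c) *If $0<b\le\min\{\alpha^*,\sqrt{\tau\zeta}\}$, then $\int_{\alpha^*-b}^{\alpha^*}\Lambda\,d\alpha\ge\tau b/3$.*

(d) *$|\partial_\zeta\Lambda|\le\min\{1,2\alpha\}/\zeta$ everywhere, and $|\partial_\zeta\Lambda|\le2\sqrt{\tau/\zeta}$ wherever $\Lambda\le\tau$.*

The constructions use the *cliff pool with edge $x_0$*. It has liquidity $\kappa$ until the net input reaches $x_0$, and liquidity $1$ afterward.

**Lemma 5.3 (Cliff pool).** *In the cliff pool let $\sigma=1+x_0/\kappa$, $0<q\le x_0$, and $t=a+q-x_0$. Then*
$$
\frac{P(a,q)}{W(q)}\le\frac{\sigma^2}\tau\Bigl(\frac{2a}\kappa+\frac{t_+^2}q\Bigr),\tag{3}
$$
*and, if $0\le t\le q$,*
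$$
\lambda(a,q)\ge\frac{t^2}{\sigma^2(\sigma+t)\,q}.\tag{4}
$$

These bounds explain the exponent. For small $\tau$, a victim of size comparable to $x_0$ reverts once it is pushed about $\sqrt{\tau x_0}$ past the edge. An attacker who aims for the edge must therefore choose among $n\approx\sqrt{x_0/\tau}$ guesses. An attacker who stays in the deep region earns a share of about $x_0/(\kappa\tau)=n^2/\kappa$. The shares $1/n$ and $n^2/\kappa$ balance at $n=\kappa^{1/3}$.

Lemma 5.2 shows that no pool does better by more than a constant factor. For the sharp constant we show that every pool has an effective edge, the minimum of $\alpha^*(\zeta)+\zeta$ over types that are not too small. One front-run handles the types of moderate size that tolerate a front-run beyond this edge. The optimal randomization against a true cliff handles the remaining moderate types, and the extreme types need negligible mass.

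## 6 Extensions and Boundary Cases

For $\delta\le1/2$, the quantity $N$ is within a factor $2$ of $\min\{\delta/\tau,(\delta\kappa)^{1/3}\}$. Under the bit-prefix leakage of [9], bin $j\ge1$ has $\delta=1/(j+1)$. Its best hiding factor, over pools and priors, is therefore $\Theta(1+\min\{1/(\tau j),(\kappa/j)^{1/3}\})$. In particular, a leak that fixes the size to relative precision $O(\tau)$ leaves only a constant factor on every pool.

The constructions also withstand short leaks of any form.

**Proposition 6.1 (Leaks of $d$ bits).** *Let $q$ have prior $\mu$, and let $Z$ be a possibly randomized signal with at most $2^d$ values and posteriors $\mu_Z$. Then $\mathbb E\,V(\mu_Z)\le2^dV(\mu)$. On the extremal instances of Theorem 4.2, an attacker therefore needs $\frac13\log_2\kappa-O(1)$ bits to earn a constant share of the informed profit.*

The constants in Theorem 4.1 are not optimized. A direct certificate shows the effect at moderate parameters.

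**Example 6.2 (A finite instance).** Take the cliff pool with $\kappa=1000$ and $x_0=1/4$, whose deep range ends about five basis points above the current price. With $\tau=0.01$ and $I=(0,x_0]$, the hiding factor exceeds $9$.

Both claims are proved in Appendix B.

**Remark 6.3 (Only reachable liquidity matters).** Changing $L$ beyond the highest price reached by an executing swap with size in $I$ does not change $P$, because slippage is strictly increasing in the front-run. The contrast in the upper bounds may therefore be measured over that price range alone.

**Remark 6.4 (Scope).** The upper bounds on $\Gamma$ hold for every pool and prior. The lower bounds choose both, and in Theorem 4.2 the edge lies at relative distance $\Theta(\tau\kappa^{-1/3})$ from the current price. We do not claim that a typical pool of high contrast has a large hiding factor. The absence of fees also matters, since with fees a failed guess costs an amount that grows with the front-run.

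## 7 Open Problems

1. **Swap fees.** What is the optimal hiding factor when each leg pays a proportional fee?
2. **Hidden tolerance.** How do uncertainty about $\tau$ and uncertainty about $q$ combine?
3. **Other sharp constants.** Theorem 4.1 leaves the leading constant open for $\delta<1$, and when $\tau\kappa^{1/3}$ does not tend to zero.

## Appendix A. Deferred Proofs for the Main Results

### A.1 Structural lemmas

**Proof of Lemma 5.1.** Since $h^{-1}$ is convex, the function $t\mapsto q-h^{-1}((1-t)h(q))$ is concave on $[0,1]$. It equals $0$ at $t=0$ and $q$ at $t=1$. Hence
$$
W(q)\ge\tau q,\qquad P(a,q)\ge\frac{\lambda(a,q)}\tau W(q)\quad\text{when }\lambda(a,q)\le\tau .\tag{5}
$$
In (a), this gives $\int P\,d\nu\ge W(q)$ for each $q\in I$. Taking expectations yields $|\nu|V(\mu)\ge\mathbb E_\mu W$. In (b), take $\mu$ proportional to $\rho/W$. The normalizing constant is finite by (5) and cancels in the ratio. ∎

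**Proof of Lemma 5.2.** Identities involving $s'$ hold almost everywhere. The functions differentiated are locally Lipschitz, so the resulting bounds can be integrated. Since $s$ increases,
$$
h(x)\ge z(x)/s(x).\tag{6}
$$

(a) Let $r=s(a)/s(a+q)$ and $d=z(a+q)-z(a)\le\zeta$. Then
$$
-\partial_\alpha\ln v=\frac{s(a)\,(g(a)-g(a+q))}v=\frac{1-r^2}{s(a)\,v}.
$$
From $\kappa s'\ge1$ we get $v\le\kappa\int_a^{a+q}s's^{-2}=\kappa(1-r)/s(a)$, so the right side is at least $1/\kappa$. We also have $v\le d/s(a)$ and $r\le e^{-d/\kappa}$. Using $1-e^{-t}\ge t/(1+t)$, the right side is at least
$$
\frac{1-e^{-2d/\kappa}}d\ge\frac2{\kappa+2d}\ge\frac2{\kappa+2\zeta}.
$$
Integrating in $\alpha$ proves (a).

(b) We have
$$
\partial_\alpha\Lambda=\frac{s(a)\,(g(a)-g(a+q))}{h(q)}=\frac1{h(q)}\Bigl(\frac1{s(a)}-\frac{s(a)}{s(a+q)^2}\Bigr).\tag{7}
$$
The first numerator equals $s(a)\int_a^{a+q}2s's^{-3}\le2v\le2h(q)$. If $0<a\le q$, then (6) and (7) give $\partial_\alpha\Lambda\le1/(s(a)h(a))\le1/\alpha$.

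(c) Differentiate (7) and drop the two nonpositive terms containing $s'(a)$. By (6),
$$
\partial_\alpha^2\Lambda\le\frac{2s(a)^2s'(a+q)}{s(a+q)^3h(q)}\le\frac2{s(q)h(q)}\le\frac2\zeta\le\frac{2\tau}{b^2}.
$$
So $t\mapsto\Lambda(\alpha^*-t,\zeta)-\tau(1-t/b)^2$ is concave on $[0,b]$. It vanishes at $0$ and is nonnegative at $b$, hence it is nonnegative throughout. Integrating proves (c).

(d) Fix $a$. For $t=z(x)$ define
$$
\omega(t)=\frac1{s(x)},\qquad D(t)=1-\frac{s(x)^2}{s(x+a)^2}.
$$
Then $h(q)=\int_0^\zeta\omega$ and $\Lambda h(q)=\int_0^\zeta\omega D$. Thus $\Lambda$ is a weighted average of $D$ on $[0,\zeta]$. Since $\omega$ decreases,
$$
\partial_\zeta\Lambda=\frac{\omega(\zeta)}{h(q)}\bigl(D(\zeta)-\Lambda\bigr),\qquad\frac{\omega(\zeta)}{h(q)}\le\frac1\zeta .\tag{8}
$$
We have $0\le D\le1$ and
$$
D\le2\ln\frac{s(x+a)}{s(x)}\le2\bigl(z(x+a)-z(x)\bigr)\le2\alpha .
$$
This gives the first bound.

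For the second bound, note that
$$
D'(t)=2(1-D)\Bigl(\frac{s(x)s'(x+a)}{s(x+a)}-s'(x)\Bigr)\in[-2,2].
$$
If $\zeta\le\tau$, then $|D(\zeta)-\Lambda|\le2\zeta$, so $|\partial_\zeta\Lambda|\le2\le2\sqrt{\tau/\zeta}$. If $\zeta>\tau$ and $\Lambda\le\tau$, let $b=\sqrt{\tau\zeta}\le\zeta$. Then
$$
\tau h(q)\ge\omega(\zeta)\int_{\zeta-b}^\zeta D\ge\omega(\zeta)\bigl(bD(\zeta)-b^2\bigr).
$$
By (8), $\partial_\zeta\Lambda\le\tau/b+b/\zeta=2\sqrt{\tau/\zeta}$ and $\partial_\zeta\Lambda\ge-\tau/\zeta\ge-\sqrt{\tau/\zeta}$. ∎

**Proof of Lemma 5.3.** On $[0,x_0]$ we have $h(x)=\kappa x/(\kappa+x)$, so (2) gives $\pi=\lambda q(\kappa+q)/(\kappa+\lambda q)$. Hence
$$
P/W\le(1+\tau q/\kappa)\,\lambda/\tau\le\sigma\lambda/\tau .\tag{9}
$$
For $x\in[0,q]$,
$$
g(x)-g(x+a)\le2\bigl(s(x+a)-s(x)\bigr)\le2a/\kappa+2(x+a-x_0)_+ .
$$
Integrating gives $\lambda h(q)\le2aq/\kappa+t_+^2$. Together with $h(q)\ge q/\sigma$ and (9), this proves (3).

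For (4), integrate only over $x\in[q-t,q]$, where $g(x)\ge\sigma^{-2}$:
$$
\lambda h(q)\ge\int_0^t\bigl(\sigma^{-2}-(\sigma+r)^{-2}\bigr)dr=\frac{t^2}{\sigma^2(\sigma+t)} .
$$
Now use $h(q)\le q$. ∎

### A.2 Covering lemma

**Lemma A.1.** *Consider a pool of contrast at most $\kappa$.*

(a) *Let $J$ be an interval of types and $A\in(0,\infty]$. Suppose $\psi\ge0$ is integrable on $J$, and $|\partial_\zeta\Lambda|\le\psi(\zeta)$ whenever $\zeta\in J$, $\alpha\le A$, and $\Lambda\le\tau$. Then mass $4+16\tau^{-1}\int_J\psi$ suffices to cover the types in $J$ with $\alpha^*\le A$.*

(b) *For $0<A<\infty$, mass $2\kappa\tau/A$ suffices to cover the types with $\alpha^*\ge A$.*

(c) *For $0<A<\infty$, mass $4+118\tau^{-1}\ln(1+\sqrt{\tau A})$ suffices to cover the types with $\min\{\zeta,\alpha^*\}\le A$.*

**Proof.** (a) Cut $J$ into at most $1+4\tau^{-1}\int_J\psi$ intervals, on each of which $\int\psi\le\tau/4$. In each piece that contains a type with $\alpha^*\le A$, pick one such type and the front-run $\alpha\le A$ that gives it slippage $\tau/2$. The function $\Lambda(\alpha,\cdot)$ cannot reach $\tau$ on the piece, because it changes by at most $\tau/4$ before it first does so. The derivative bound therefore applies throughout the piece, and $\Lambda\in[\tau/4,3\tau/4]$ there. An atom of mass $4$ at $\alpha$ covers the piece.

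(b) For such a type, Lemma 5.2(a) gives $\tau\ge\Lambda(A,\zeta)\ge1-e^{-A/\kappa}$. This forces $A\le\kappa$, so $\Lambda(A,\zeta)\ge A/(2\kappa)$. Use one atom at $A$.

(c) Let $\chi(t)=\sqrt{\tau t}+\tau t$, so that
$$
\int_0^A\frac{dt}{\chi(t)}=\frac2\tau\ln\bigl(1+\sqrt{\tau A}\bigr).
$$
We have $\min\{2\sqrt{\tau/\zeta},1/\zeta\}\le3\tau/\chi(\zeta)$. By Lemma 5.2(d) and part (a), used with no bound on the front-run, mass $4+96\tau^{-1}\ln(1+\sqrt{\tau A})$ covers the types with $\zeta\le A$.

The remaining types have $\alpha^*\le A<\zeta$. Lemma 5.2(b) gives $\alpha^*\ge\tau/2$, so Lemma 5.2(c) applies with $b=\sqrt{\tau\alpha^*/2}$. Lemma 5.2(b) also gives $\Lambda\ge\tau/2$ on $[e^{-\tau/2}\alpha^*,\alpha^*]$, an interval of length at least $\tau\alpha^*/3$. Therefore
$$
\frac1\tau\int_0^{\alpha^*}\Lambda\,d\alpha\ge\max\Bigl\{\frac{\sqrt{\tau\alpha^*}}{3\sqrt2},\frac{\tau\alpha^*}6\Bigr\}\ge\frac{\chi(\alpha^*)}{11}.
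$$
The decreasing density $11/\chi$ on $(0,A]$ covers these types, with mass $22\tau^{-1}\ln(1+\sqrt{\tau A})$. ∎

### A.3 Optimal hiding factor

**Proof of Theorem 4.1, upper bound.** We prove three bounds using Lemma 5.1(a).

*A bound in terms of the range.* Suppose $\ell>0$. Concavity gives $z(u)/z(\ell)\le u/\ell$. Lemma A.1(a) with $\psi=1/\zeta$ yields
$$
\Gamma\le4+16\Delta/\tau .\tag{10}
$$
For $\ell=0$ this is trivial.

*A bound in terms of the contrast.* Let $\eta=\tau\kappa^{1/3}$ and $A=\kappa\tau^2/\ln(1+\eta)$. Then $\tau A=\eta^3/\ln(1+\eta)\le\eta^2(1+\eta)$, so $1+\sqrt{\tau A}\le(1+\eta)^{3/2}$. Parts (b) and (c) of Lemma A.1 together cover all types, and give
$$
\Gamma\le4+179\,\tau^{-1}\ln(1+\tau\kappa^{1/3}).\tag{11}
$$

*A bound for $\delta\le1/2$.* Let $n=(\delta\kappa)^{1/3}$ and $A=\kappa\tau/n$, so that $\delta A=\tau n^2$. We cover the types of $I$ in four classes.

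1. Types with $\alpha^*\ge A$ need mass $2n$, by Lemma A.1(b).
2. Types with $\zeta\le A/\delta$ lie in $[(1-\delta)Z,Z]$, where $Z=\min\{z(u),A/\delta\}$. The integral of $2\sqrt{\tau/\zeta}$ over this interval is at most $4\delta\sqrt{\tau Z}\le4\tau n$. Lemma A.1(a) covers them with mass $4+64n$.
3. For types with $\alpha^*\le\tau/\delta$, apply Lemma A.1(a) with front-runs bounded by $\tau/\delta$ and $\psi=2\tau/(\delta\zeta)$. The integral of $\psi$ is at most $2\tau\Delta/\delta\le4\tau$, so mass $68$ suffices.
4. The other types have $\tau/\delta<\alpha^*<A$ and $\zeta>A/\delta$. Lemma 5.2(c) applies with $b=\sqrt{\tau\alpha^*/\delta}$. The decreasing density $3\sqrt{\delta/(\tau\alpha)}$ on $(0,A]$ covers them, with mass $6n$.

Hence
$$
\Gamma\le72+72(\delta\kappa)^{1/3}\qquad(\delta\le1/2).\tag{12}
$$

If the minimum defining $N$ is $\Delta$, use (10). Otherwise $\tau N=\ln(1+\tau(\delta\kappa)^{1/3})<\Delta$. In that case, if $\delta>1/2$, then $\kappa<2\delta\kappa$, and (11) gives
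$$
\Gamma\le4+179\cdot2^{1/3}N\le4+226N .
$$
If $\delta\le1/2$, then $\tau N<\ln2$, so $(\delta\kappa)^{1/3}\le2N$, and (12) gives $\Gamma\le72+144N$. ∎

**Proof of Theorem 4.1, lower bound.** Since $\Gamma\ge1$, we may assume $N\ge48$. Put
$$
\eta=\tau(\delta\kappa)^{1/3},\qquad r_0=\eta/\delta,\qquad x_0=r_0^2/\tau .
$$
Use the cliff pool with edge $x_0$, and the interval of relative width $\delta$ with $u=x_0$. Then
$$
\frac{\delta x_0}{\kappa\tau}=\frac\tau\eta\le\frac1N .\tag{13}
$$
Also $\delta\ge1-e^{-48\tau}\ge\tau$, so (13) gives $x_0\le\kappa$ and $\sigma\le2$.

Consider a size $q=r^2/\tau\le x_0$ with $r\ge6\tau$. The overshoot $t=3r+4r^2$ satisfies $t\le q$ and $t^2>4r^2(2+t)$. By (4) and monotonicity in $a$, the swap reverts whenever $a\ge x_0-q+3r+4r^2$.

Let $\vartheta=\sqrt{1-\delta}=e^{-\Delta/2}$, and define $r_j$ by $1+r_j=(1-4\tau)^j(1+r_0)$. Keep the indices $j\ge0$ with $r_j\ge\max\{\vartheta r_0,6\tau\}$, and let $n$ be their number. The sizes $q_j=r_j^2/\tau$ lie in $I$, and consecutive ones satisfy
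$$
q_j-q_{j+1}\ge r_j(r_j-r_{j+1})/\tau=4r_j+4r_j^2 .
$$
So the windows $(x_0-q_j,\ x_0-q_j+3r_j+4r_j^2)$ are disjoint.

For $a$ to the right of window $j$ we have $P(a,q_j)=0$. Inside the window, $P/W\le1$. To its left, $a\le x_0-q_j\le\delta x_0$, so (3) and (13) give $P/W\le8/N$. If $n\ge1$, Lemma 5.1(b) with counting measure yields
$$
\Gamma\ge\frac n{1+8n/N}.\tag{14}
$$

It remains to bound $n$. Let $H=\ln\frac{1+r_0}{1+\vartheta r_0}$. We have $-\ln(1-4\tau)\le8\tau$ and $1+\max\{\vartheta r_0,6\tau\}\le(1+\vartheta r_0)e^{6\tau}$. Thus $n\ge(H-6\tau)/(8\tau)$. With $M=\tau N$,
$$
\frac1{e^H-1}=\frac\vartheta{1-\vartheta}+\frac{1+\vartheta}\eta\le\frac1{e^{M/2}-1}+\frac2{e^M-1}\le\frac2{e^{M/2}-1}.
$$
Hence $e^H\ge(1+e^{M/2})/2\ge e^{M/4}$, and $n\ge N/32-3/4\ge N/64$. Now (14) gives $\Gamma\ge N/72$. ∎

### A.4 Sharp cube-root law

Let $k=\kappa^{1/3}$, $U=\tau k^2/2$, and $w(\theta)=\sqrt{2\theta}/3$. For $B>0$ define
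$$
S(y)=\exp\Bigl(-\int_0^y\frac{t\,dt}{w(B-t)}\Bigr),\qquad C(B)=\int_0^B\frac{S(y)}{w(B-y)}\,dy .
$$
The substitution $y=B(2t-t^2)$ turns $C(B)$ into the expression maximized in (1), with $\beta=3\sqrt2\,B^{3/2}$. That expression is continuous and tends to $0$ as $\beta\to0$ and as $\beta\to\infty$. So the maximum exists, and $C_*=\max_BC(B)$.

**Proof of Theorem 4.2, upper bound.** Rescale by $\alpha=Uy$ and $\zeta=U\theta$. Write $F(y,\theta)=\Lambda/\tau$ and $y^*=\alpha^*/U$. Lemma 5.2(a) and $1-e^{-t}\ge t/(1+t)$ give
$$
F(y,\theta)\ge\max\Bigl\{\frac y{2k+y},\ \frac y{k+\theta+y}\Bigr\}.\tag{15}
$$
Lemma 5.2(c) becomes
$$
\int_{y^*-b}^{y^*}F\,dy\ge\frac b3\qquad\text{for }0<b\le\min\{y^*,\,3w(\theta)/k\}.\tag{16}
$$

Fix $\varepsilon\in(0,1)$, put $R=1/\varepsilon$, and take $k$ large in terms of $\varepsilon$. Define the effective edge
$$
B_0=\min_{\theta\ge\varepsilon}\,\bigl(y^*(\theta)+\theta\bigr),
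$$
where the minimum includes types outside $I$. It is attained at some $\theta_1$, with size $q_1$ and largest executable front-run $a_1$. We claim that
$$
F(B_0,\theta)\ge\min\{1,\varepsilon/\theta\}\qquad\text{for all }\theta>0.\tag{17}
$$
Let $a$ satisfy $z(a)=UB_0=z(a_1)+z(q_1)$. Subadditivity gives $a\ge a_1+q_1$. For $q\le q_1$,
$$
\frac{v(a,q)}q\le g(a)\le\frac{v(a_1,q_1)}{q_1}=(1-\tau)\frac{h(q_1)}{q_1}\le(1-\tau)\frac{h(q)}q,
$$
so $F\ge1$. For $q\ge q_1$, the loss $h(q)-v(a,q)=\int_0^q(g(x)-g(x+a))\,dx$ is at least $\tau h(q_1)$, because it is nondecreasing in both arguments. Since $h=\int_0^\zeta\omega$ is concave in $\zeta$, we get $F\ge h(q_1)/h(q)\ge\theta_1/\theta$. This proves (17).

Four classes of types need little mass.

1. Types with $\min\{\theta,y^*\}\le\varepsilon$ need mass at most $4+118k\sqrt{\varepsilon/2}$, by Lemma A.1(c).
2. Types with $y^*\ge R$ are covered by an atom at $R$ of mass $2\varepsilon k+1$, by (15).
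3. Types with $\varepsilon<y^*<R$ and $\theta\ge R^4$ satisfy (16) with $b=R^2/k$. The constant density $3k/R^2$ on $[0,R]$ covers them, with mass $3\varepsilon k$.
4. Types with $\theta<R^4$ and $y^*\ge B_0$ are covered by an atom at $B_0$ of mass $R^5$, by (17).

Let $B=\min\{B_0,R\}\ge\varepsilon$. Every other type has $\varepsilon<\theta<R^4$ and $\varepsilon<y^*<B$. By the definition of $B_0$, it also has $\theta\ge B-y^*$. On $[0,B]$ define
$$
\tilde w(y)=w(\max\{B-y,\varepsilon\}),\qquad\tilde S(y)=\exp\Bigl(-\int_0^y\frac{t\,dt}{\tilde w(t)}\Bigr),\qquad m=\tilde S/\tilde w .
$$
The function $m$ is bounded and Lipschitz, with constants depending only on $\varepsilon$. It satisfies $\int_0^yt\,m(t)\,dt=1-\tilde S(y)$. For a remaining type, take $b=3w(\theta)/k=O_\varepsilon(1/k)$. By (15) and (16),
$$
\begin{aligned}
\int_0^{y^*}F\,km\,dy&\ge\frac k{k+R^4+R}\int_0^{y^*-b}y\,m(y)\,dy+w(\theta)\min_{[y^*-b,\,y^*]}m\\
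&\ge1-\tilde S(y^*)+w(\theta)m(y^*)-O_\varepsilon(1/k)\\
&\ge1-O_\varepsilon(1/k).
\end{aligned}
$$
The last step uses $w(\theta)\ge\tilde w(y^*)$. So the density $(1+O_\varepsilon(1/k))\,km$ covers these types.

On $[0,B-\varepsilon]$, the function $m$ is the integrand of $C(B)$. Hence $\int_0^Bm\le C_*+\varepsilon/w(\varepsilon)$. Adding the five masses gives
$$
\Gamma\le\bigl(C_*+O(\sqrt\varepsilon)\bigr)k+O_\varepsilon(1),
$$
uniformly in the pool, the interval, and $\tau$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

**Proof of Theorem 4.2, lower bound.** Fix $B$ with $C(B)=C_*$, and fix $\varepsilon\in(0,B)$. Use the cliff pool with $x_0=UB$, and let $I=(0,x_0]$. Here we rescale the token amounts directly, by $a=Uy$ and $q=U(B-\xi)$ with $\xi\in[0,B-\varepsilon]$. We have $\sigma=1+\tau B/(2k)\to1$, and (3) reads
$$
\frac PW\le\sigma^2\Bigl(\frac yk+\frac{k^2(y-\xi)_+^2}{2(B-\xi)}\Bigr).\tag{18}
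$$
Since $k\to\infty$ and $\tau k\to0$, the overshoot $t=(1+\varepsilon)\sqrt{\tau q}$ satisfies $t\to0$ and $t/q\to0$, uniformly in $\xi$. By (4), it eventually makes the swap revert. So execution requires
$$
y-\xi\le3(1+\varepsilon)\,w(B-\xi)/k .\tag{19}
$$

Define
$$
T(y)=\frac1{S(y)}\int_y^B\frac{S(\xi)}{w(B-\xi)}\,d\xi,\qquad f=-T' .
$$
Then $T(0)=C_*$ and $T(B)=0$, and differentiation gives
$$
yT(y)+w(B-y)f(y)=1 .\tag{20}
$$
Moreover
$$
yT(y)\le\frac1{S(y)}\int_y^B\frac{\xi S(\xi)}{w(B-\xi)}\,d\xi=1-\frac{S(B)}{S(y)}<1,
$$
so $f>0$ on $[0,B)$. Let $\rho$ have density $kf(\xi)$ on $[0,B-\varepsilon]$.

We bound $\int(P/W)\,d\rho$ for each $y$. If $y>B-\varepsilon/2$, then eventually no type executes, by (19). Suppose $y\le B-\varepsilon/2$. By (18), the types with $\xi\ge y$ contribute at most $\sigma^2yT(y)$.

The executing types with $\xi<y$ lie within $O_\varepsilon(1/k)$ of $y$. On $[0,B-\varepsilon/2]$ the functions $f$, $w(B-\cdot)$, and $1/(B-\cdot)$ are Lipschitz. By (18) and (19), these types contribute at most
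$$
\sigma^2kf(y)\int_0^{3(1+\varepsilon)w(B-y)/k}\frac{k^2r^2}{2(B-y)}\,dr+O_\varepsilon(1/k)=\sigma^2(1+\varepsilon)^3w(B-y)f(y)+O_\varepsilon(1/k).
$$
By (20), the total is at most $(1+\varepsilon)^3+o(1)$, uniformly in $y$. Lemma 5.1(b) gives
$$
\liminf\frac\Gamma k\ge\frac{C_*-T(B-\varepsilon)}{(1+\varepsilon)^3}.
$$
Let $\varepsilon\to0$. ∎

### A.5 Constant product and the auction

**Proof of Theorem 4.3.** Normalize $X=1$. Then $s(x)=1+x$, $\alpha=\ln(1+a)$, and
$$
1-\Lambda=\frac{1+q}{K(\alpha)},\qquad K(\alpha)=e^{2\alpha}+qe^\alpha .
$$
Since $2K'^2-KK''=e^{2\alpha}(4e^{2\alpha}+3qe^\alpha+q^2)>0$, the slippage is concave in $\alpha$. Let $\gamma=-\ln(1-\tau)$ and $\varphi(q)=(1+q)/(2+q)$. The inequalities $e^{\alpha/(1+q)}\le(e^\alpha+q)/(1+q)\le e^\alpha$ give
$$
\gamma/2\le\alpha^*\le\gamma\varphi(q)\le\gamma\varphi(u).
$$

For the upper bound, let $\nu$ be a unit atom at $\gamma/2$ plus the density $1/\alpha$ on $[\gamma/2,\gamma\varphi(u)]$. Concavity gives $\Lambda\ge\tau\alpha/\alpha^*$ on $[0,\alpha^*]$, and $\int_{[0,\alpha^*]}\alpha\,d\nu=\alpha^*$. So $\nu$ covers every type, and its mass is $1+\ln(2\varphi(u))$.

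For the lower bound, concavity gives $\Lambda\le\alpha\,\partial_\alpha\Lambda|_{\alpha=0}=\alpha/\varphi(q)$. The first inequality of (9), with $\kappa=1$, then gives
$$
\frac PW\le\frac{(1+\tau u)\,\alpha}{\tau\varphi(q)}\,\mathbf 1\{\varphi(q)\ge\alpha/\gamma\}.
$$
For $q_0\in(0,u)$, let $\rho$ be a unit atom at $u$ plus the density $\varphi'/\varphi$ on $[q_0,u]$. For every $p>0$ we have $\int_{\{\varphi\ge p\}}\varphi^{-1}d\rho\le1/p$. Hence
$$
\int\frac PW\,d\rho\le\frac{(1+\tau u)\gamma}\tau\le\frac{1+\tau u}{1-\tau}.
$$
Apply Lemma 5.1(b) and let $q_0\to0$, so that $|\rho|\to1+\ln(2\varphi(u))$. For the final claim, let $\tau\to0$ and then $u\to\infty$. ∎

**Proof of Corollary 4.4.** Suppose $V(\mu)>c$. If nobody bids, or the winning payment is below $V(\mu)-c$, then a trader who is not winning can outbid with a nearly optimal front-run and earn a positive amount. This is the competition argument of [9]. So some trader wins and pays at least $V(\mu)-c$. Its front-run is positive, since otherwise it would gain by abstaining. If $V(\mu)\le c$, the same revenue bound holds trivially. The first claim follows from $V(\mu)\ge\mathbb E_\mu W/\Gamma^*$ and (5).

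For the converse, choose an instance with $\mathbb E_\mu W>G\,V(\mu)$, and a cost with $V(\mu)<c<\mathbb E_\mu W/G$. Every winning bid then has negative expected utility, so no equilibrium has a winner. ∎

## Appendix B. Deferred Proofs for Extensions

**Proof of Proposition 6.1.** Since $P\ge0$,
$$
\mathbb E\,V(\mu_Z)=\sum_i\sup_a\mathbb E\bigl[P(a,q)\mathbf 1\{Z=i\}\bigr]\le2^dV(\mu).
$$
The instances of Theorem 4.2 have $V(\mu)=O(\kappa^{-1/3})\,\mathbb E_\mu W$, which gives the second claim. ∎

**Proof for Example 6.2.** Here $x_0=25\tau$ and $\sigma=1.00025$. Write $q=\tau r^2$, and let $\rho$ have density $3(2-1.03/r)$ on $r\in[1.03,5]$. Its mass is $23.82-3.09\ln(5/1.03)$, which lies between $18.9$ and $19$.

Fix $a$, and let
$$
y=\frac t{\sqrt{\tau q}}=r-\frac{x_0-a}{\tau r},\qquad\text{so that}\qquad\frac{dy}{dr}=2-\frac yr .
$$
At $y=1.03$ we have $t\le q$, $t\le0.0515$, and $\sigma^2(\sigma+t)<1.053<1.03^2$. By (4), execution therefore requires $y<1.03$. This forces $a<x_0$, so $y$ increases with $r$. It also gives $d\rho\le3\,dy$ on the executing types.

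By (3), $P/W\le\sigma^2(0.05+y_+^2)$. Hence
$$
\int\frac PW\,d\rho\le\sigma^2\bigl(0.05\cdot19+1.03^3\bigr)<2.05 .
$$
Lemma 5.1(b) gives $\Gamma>18.9/2.05>9$. ∎
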